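# Optimal Polynomial-Time Certificates for Hierarchical Randomized Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical randomized smoothing (Scholten et al., 2023) noises each entity of an object with probability $p$. Its certificate concedes every sample in which a perturbed entity escapes the noise, so it cannot cover more than about $0.693/(1-p)$ perturbed entities. Whether there are certificates that are both tight and efficient was left open. We determine how close an efficient certificate can come to the true robustness of the same smoothed classifier. Suppose that there are polynomially many single-entity edits and that likelihood ratios have bounded second moment. Then the optimal additive error in polynomial time is, up to an arbitrarily small constant, the probability that *at least two* perturbed entities escape the noise. We attain this error with a linear program. Under an exponential-time hardness assumption for 3SAT, no polynomial-time algorithm does better, even given the weights of a network with one hidden layer. As $p\to1$, the radius up to which all highly robust classifiers can be certified efficiently therefore grows by a factor of $2.42$, and by no more. Nearly tight certificates exist, and their complexity is quasi-polynomial.

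## 1 Introduction

A certificate can fail because the classifier is fragile or because the certificate is loose. The two causes call for different remedies, so it matters how much looseness can be avoided.

Scholten et al. (2023) consider adversaries that perturb at most $r$ entities, such as pixels or nodes, under a norm budget. Their smoothing distribution noises each entity with probability $p$ and leaves it unchanged otherwise. We call a perturbed entity *exposed* if it receives no noise. Their certificate counts every sample with an exposed entity as an error. It thus certifies nothing once $p^r\le1/2$, even for a constant classifier. They point out this ceiling and ask for certificates that are tight and efficient at once. We address the quantitative question: *How tight can an efficient certificate for hierarchical smoothing be?*

Write
$$\Delta_k=\Pr[\mathrm{Bin}(r,1-p)>k]$$
for the probability that more than $k$ entities are exposed. The existing certificate gives up $\Delta_0$. We show that an efficient certificate needs to give up $\Delta_1$ and no more. For $p=0.85$ and $r=3$, the image setting of Scholten et al., these numbers are $0.39$ and $0.06$.

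We make three contributions:

- We construct a polynomial-time certificate with additive error $\Delta_1+\gamma$ for every base classifier and every fixed $\gamma>0$. A simpler closed-form certificate already moves the ceiling from $0.693/(1-p)$ to $1.678/(1-p)$.
- We prove matching conditional lower bounds for the error and the radius. We also show that quasi-polynomial time is necessary and sufficient for nearly tight certificates.
- We prove unconditionally that a black-box certificate cannot improve on $\Delta_0$ when single entities have too many possible edits, as in continuous domains.

## 2 Related work

**Certificates from label probabilities.** Hierarchical smoothing combines additive noise (Cohen et al., 2019; Lee et al., 2019; Bojchevski et al., 2020) with ablation (Levine and Feizi, 2020), and inherits the ceiling of the latter (Scholten et al., 2022). Jia et al. (2022) prove tightness of ablation certificates, and Delattre et al. (2026) give exact Neyman–Pearson bounds for mixed discrete and continuous noise. In these works, "tight" refers to the worst classifier with given label probabilities. We compare against the true robustness of the classifier at hand.

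**Certificates from additional evaluations.** Mohapatra et al. (2020) use derivatives of the smoothed classifier. Li et al. (2022) and Ettedgui et al. (2022) sample from further distributions while keeping the smoothed classifier fixed. We adopt this idea. We know of no earlier matching bounds on the error that such certificates can achieve in polynomial time.

**Relaxations and hardness.** Our linear program is of the type introduced by Sherali and Adams (1990). Its analysis adapts rounding by conditioning (Barak et al., 2011, 2014; Raghavendra and Tan, 2012; Brandão and Harrow, 2013). That tensors of bounded Frobenius norm admit approximation schemes goes back to Fernandez de la Vega et al. (2005), and guessing expensive items is a standard knapsack device (Frieze and Clarke, 1984). Our lower bound rests on the hardness of densest subgraph (Braverman et al., 2017; Manurangsi, 2017). What is new is that arbitrary interactions among the noised entities and *one* exposed entity are tractable, and that a second exposed entity is exactly where this ends.

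## 3 Preliminaries and background

**Hierarchical smoothing.** An object is a matrix $X\in\mathcal X^{N\times D}$ with rows $x_i$. Fix $0<p<1$ and put $q=1-p$ and $\rho=q/p$. A sample $Z\sim\Psi_X$ has independent rows $w_i|\tau_i$. With probability $p$ we have $\tau_i=1$ and $w_i\sim\mu_{x_i}$, where $\mu$ is the lower-level distribution. Otherwise $\tau_i=0$ and $w_i=x_i$. Write $\mu_X=\bigotimes_i\mu_{x_i}$. For a base classifier $f$, a label $y$ and a threat model $\mathcal B(X)$, let
$$p_{\tilde X,y}=\Pr_{Z\sim\Psi_{\tilde X}}[f(Z)=y],\qquad p^*=\inf_{\tilde X\in\mathcal B(X)}p_{\tilde X,y}.$$

**Threat model.** An *edit* $a=(i_a,v_a)$ replaces row $i_a$ by $v_a\ne x_{i_a}$. A set $C$ of edits is *consistent* if its rows are distinct, and $X^C$ is then the edited matrix. It is *admissible* if moreover $|C|\le r$ and it meets at most two budgets of the form $\sum_{a\in C}c_a\le1$, with costs $c_a\ge0$. The threat model consists of all $X^C$ with $C$ admissible.

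This covers the models of Scholten et al. For an $\ell_2$ budget take $c_a=\|v_a-x_{i_a}\|_2^2/\epsilon^2$. For binary data use one budget for insertions and one for deletions. Let $\mathcal E$ be the set of edits that are admissible on their own, and $n=|\mathcal E|$. Except in Theorem 4, $n$ is finite.

**Noise level.** Let $\Lambda\geq1$ be a number with
$$p^{-r}\,\mathbb E_{\mu_X}\big[(d\mu_{\tilde X}/d\mu_X)^2\big]\le\Lambda\qquad\text{for all }\tilde X\in\mathcal B(X).\tag{1}$$
For Gaussian noise one can take $\Lambda=p^{-r}e^{\epsilon^2/\sigma^2}$, independently of $N$ and $D$. Note that $qr\le\ln\Lambda$. We treat $\Lambda$ as a constant. We assume that $\mu$ can be sampled efficiently, and that its likelihood ratios and their second moments can be computed efficiently. This holds for all distributions in Section 6.

**Certificates.** Fix $\alpha\le1/3$. A *certificate* is a randomized algorithm whose output $L$ satisfies $L\le p^*$ with probability at least $1-\alpha$, for every $f$. It certifies the prediction if $L>1/2$. It has *slack* $s$ if
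$$p^*-s\le L\le p^*$$
with probability at least $1-\alpha$, for every $f$. It is *black-box* if it accesses $f$ only by evaluation. The certificate of Scholten et al. never exceeds $1-\Delta_0$, so its slack is at least $\Delta_0$.

## 4 Provable robustness certificates beyond the ceiling

### 4.1 Point-wise decomposition by exposed rows

Unmarked expectations are over $Z\sim\Psi_X$. For a consistent set $A$, obtain $Z^A$ from $Z$ by overwriting row $i_a$ with $v_a|0$ for each $a\in A$. Define
$$h_A(Z)=\mathbf 1[f(Z^A)\ne y],\qquad \xi_a(Z)=\frac{\tau_{i_a}}{p}\,\frac{d\mu_{v_a}}{d\mu_{x_{i_a}}}(w_{i_a})-1.$$
Jensen's inequality and (1) give
$$\mathbb E\xi_a=0,\qquad \mathbb E\xi_a^2\ge\rho,\qquad\prod_{a\in C}(1+\mathbb E\xi_a^2)\le\Lambda\quad\text{for admissible }C.\tag{2}$$

**Proposition 1.** *Let $C\subseteq\mathcal E$ be consistent and $A\subseteq C$. Under $\Psi_{X^C}$, the probability that exactly the edits in $A$ are exposed and $f$ errs is*
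$$p^{|C|}\rho^{|A|}\;\mathbb E\Big[h_A\prod_{b\in C\setminus A}(1+\xi_b)\Big].$$

*Proof.* The exposure pattern has probability $p^{|C|}\rho^{|A|}$. Given the pattern, the rows in $A$ are fixed. The row of $b\in C\setminus A$ has density $1+\xi_b$ with respect to its clean law. All other rows have their clean law. ∎

### 4.2 A closed-form regional certificate

The lower-level certificate is described by
$$\psi(t)=\sup\{\mathbb E_{\mu_{\tilde X}}g:\ \tilde X\in\mathcal B(X),\ 0\le g\le1,\ \mathbb E_{\mu_X}g\le t\}.$$
Let $\eta_0=\mathbb Eh_\emptyset$ be the clean error probability, and let $\eta_a=\mathbb Eh_{\{a\}}$ be the error probability with edit $a$ exposed.

**Theorem 1 (Closed-form certificate).** *Define*
$$L_1=\min_{C\text{ admissible}}\Big\{p^{|C|}\Big(1-\psi\big(\tfrac{\eta_0}{p^{|C|}}\big)\Big)+q\,p^{|C|-1}\sum_{a\in C}\Big(1-\psi\big(\tfrac{\eta_a}{p^{|C|-1}}\big)\Big)\Big\}.$$
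*For every base classifier,*
$$1-\Delta_1-3\Lambda^{3/2}(1-p^*)^{1/4}\ \le\ L_1\ \le\ p^*.$$

Proof in Appendix A. The first term in the braces is the bound of Scholten et al., and the second is nonnegative. For integer budgets the minimum is a knapsack problem, solved by dynamic programming over the rows. Replacing the $\eta$'s by simultaneous upper confidence bounds of accuracy $\zeta$ preserves soundness and takes $O(n\zeta^{-2}\log(n/\alpha))$ evaluations.

### 4.3 Regional certificates with optimal slack

The lower bound in Theorem 1 is useful only when $p^*$ is close to 1. Our main algorithm has no such restriction.

**Theorem 2 (Upper bound).** *Fix $\Lambda$, $\gamma>0$ and $k\ge1$. There is a black-box certificate with slack $\Delta_k+\gamma$. Up to a polynomial factor in the input size and $\log(1/\alpha)$, it runs in time $n^{O(1)}$ if $k=1$, and in time $n^{O(\log n)}$ if $k\ge2$.*

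Since $\Delta_k\le\ln\Lambda/(k+1)$ by Markov's inequality, any fixed positive slack can be achieved in quasi-polynomial time.

*Proof sketch* (full proof in Appendix B). Summing Proposition 1 over $|A|\le k$ gives a polynomial in the indicator vector of $C$. By Bessel's inequality, noised rows enter it through tensors of bounded norm, so it can be truncated at constant degree. We maximize the truncated polynomial over a linear relaxation.

To analyze the relaxation, we repeatedly draw an edit from its solution and condition on that edit. After constantly many draws, the noised rows behave as if their edits were chosen independently. The $k$ exposed edits must also become independent of one another. For $k=1$ there is nothing to prove. For $k\ge2$ it takes $O(\log n)$ draws. ∎

## 5 Lower bounds for all certificates

### 5.1 White-box certificates

We assume the randomized form of the Almost-Exponential Time Hypothesis: for no $c>0$ can a bounded-error algorithm decide 3SAT on $m$ variables in time $O(2^{m^{1-c}})$. The hypothesis is proposed in the 2026 revision of Manurangsi (2017).

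The problem $\mathrm{Gap}(\delta)$ takes an $N$-vertex graph and an integer $r$. It asks to distinguish graphs with an $r$-clique from graphs in which every $r$ vertices span at most $\delta\binom r2$ edges. We use two known consequences of the hypothesis.

- **(H1)** $\mathrm{Gap}(2^{-\sqrt{\log N}})$ has no polynomial-time algorithm (Manurangsi, Theorem 1 of the 2026 revision).
- **(H2)** For some constant $\delta_0>0$ and every $c>0$, $\mathrm{Gap}(1-\delta_0)$ has no algorithm with running time $N^{(\log N)^{1-c}}$. This follows from the reduction of Braverman et al. (2017), as noted in Section 1 of the same revision.

Both reductions are deterministic, so the randomized hypothesis excludes randomized algorithms.

**Theorem 3 (Lower bound).** *Assume the hypothesis and fix a rational $\lambda>0$. Consider instances with $r(1-p)=\lambda$, $\Lambda=e^{2\lambda+2}$ and $n\le2N^6$.*

1. *For every $\eta>0$, no polynomial-time algorithm distinguishes $p^*\ge1-\eta$ from $p^*\le1-\Delta_1$. Hence no polynomial-time certificate has slack $\Delta_1-\gamma$ for a fixed $\gamma>0$.*
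2. *There is $\gamma_0>0$ such that, for every $c>0$, no certificate with slack $\gamma_0$ runs in time $N^{(\log N)^{1-c}}$.*

*This holds for binary data and bit-flip noise, even if $f$ is an explicitly given ReLU network with one hidden layer that ignores the indicator $\tau$.*

*Proof.* Take a graph on $N$ vertices and an integer $r\le N$. We may assume that $r$ exceeds any given constant, since otherwise brute force solves $\mathrm{Gap}$.

Let $D=\lceil5\log_2N\rceil$, $X=0\in\{0,1\}^{N\times D}$ and $q=\lambda/r\le1/2$. The adversary may flip $r$ bits in total, so $n\le N2^D\le2N^6$. The lower-level noise flips each bit with probability $(1-b)/2$, where $b=1/\lceil2\sqrt r\rceil$. Each adversarial flip multiplies the second moment in (1) by $1+4b^2/(1-b^2)\le1+4/(3r)$. Also $p^{-r}\le e^{2\lambda}$. Thus (1) holds.

Let $v=(1,0,\dots,0)$. Let $f$ err exactly when $w_i=w_j=v$ for some edge $\{i,j\}$, that is, when
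$$\sum_{\text{edges }\{i,j\}}\mathrm{ReLU}\big(1-\|w_i-v\|_1-\|w_j-v\|_1\big)\ge1.$$
The norms are affine on binary vectors, so this network has one hidden layer.

If there is an $r$-clique, set its rows to $v$. Any two exposed rows then cause an error, so $p^*\le1-\Delta_1$.

Conversely, take any admissible perturbation, and let $U$ be a set of $r$ rows containing all those set to $v$. A noised row equals $v$ with probability at most $(3/4)^D\le N^{-2}$. So the error probability is at most $1/N$ plus the probability that the rows of $U$ with $\tau_i=0$ span an edge.

For part 1, if $U$ spans at most $\delta\binom r2$ edges, the latter probability is at most $q^2\delta\binom r2\le\lambda^2\delta/2$. For $\delta=2^{-\sqrt{\log N}}$ and large $N$ we get $p^*\ge1-\eta$, and (H1) applies. A certificate with slack $\Delta_1-\gamma$ would separate the two cases for $\eta=\gamma/2$, by testing whether $L>1-\Delta_1$.

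For part 2, suppose $U$ spans at most $(1-\delta_0)\binom r2$ edges. If exactly two rows of $U$ have $\tau_i=0$, they form a uniformly random pair. Therefore
$$p^*\ge1-\Delta_1+\delta_0\Pr[\mathrm{Bin}(r,q)=2]-1/N.$$
The binomial probability tends to $\lambda^2e^{-\lambda}/2$. Slack $\gamma_0=\delta_0\lambda^2e^{-\lambda}/4$ thus separates the cases for large $r$, and (H2) applies. ∎

**Implications for the radius.** Consider instances with $r(1-p)=\lambda$, polynomially many edits, and a fixed $\Lambda\ge e^{2\lambda+2}$. Say that a certificate *reaches* $\lambda$ if, for some $\eta>0$ and all large $r$, it certifies with probability at least $1-\alpha$ whenever $p^*\ge1-\eta$. This asks for success only on classifiers whose vote stays almost unanimous under every attack. Let $\lambda_1=1.678\ldots$ solve $(1+\lambda_1)e^{-\lambda_1}=1/2$.

**Corollary 1 (Sharp radius).** *The certificate of Scholten et al. reaches no $\lambda>\ln2$. Polynomial-time certificates reach every $\lambda<\lambda_1$. Under the hypothesis, none reaches any $\lambda>\lambda_1$. The ratio of the thresholds is $\lambda_1/\ln2=2.42\ldots$*

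*Proof.* As $r\to\infty$, we have $1-\Delta_0\to e^{-\lambda}$ and $1-\Delta_1\to(1+\lambda)e^{-\lambda}$. The first limit gives the first claim. Theorem 2 with $k=1$ and small $\eta,\gamma$ gives the second. For $\lambda>\lambda_1$ we eventually have $1-\Delta_1<1/2$, so a certificate reaching $\lambda$ would contradict Theorem 3(1). ∎

### 5.2 Black-box certificates

The dependence of our certificates on the number of edits cannot be avoided.

**Theorem 4 (Number of evaluations).** *Let $r\le N$. Suppose each row has $K$ edits such that any $r$ of these edits in distinct rows are admissible. On the constant classifier $f\equiv y$, a black-box certificate with at most $Q$ evaluations outputs $L>1-\Delta_0$ with probability at most $\alpha+Qr/(NK)$.*

*Proof.* Form $C$ by choosing $r$ distinct rows uniformly, and one of the $K$ edits uniformly in each. Let $I(Z)=\{(i,w_i):\tau_i=0,\ w_i\ne x_i\}$. Let $f_C$ err exactly when $I(Z)$ is a nonempty subset of $C$. Under $\Psi_{X^C}$ it errs with probability $\Delta_0$. So on $f_C$ the certificate outputs $L>1-\Delta_0$ with probability at most $\alpha$.

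Run the certificate with the same coins on the constant classifier. The queries of this run are independent of $C$, and $f_C$ errs on a fixed query with probability at most $r/(NK)$. If $f_C$ errs on none of them, the two runs coincide. ∎

## 6 Initializing the bounds with specific smoothing distributions

**Gaussian smoothing.** Here $\psi(t)\le\Phi(\Phi^{-1}(t)+\epsilon/\sigma)$ for $t<1$ (Cohen et al., 2019). For $p=0.85$, $r=3$ and $\epsilon=\sigma$ one can take $\Lambda=4.5$. If inputs are quantized pixels, then $n=O(N)$ and Theorems 1 and 2 apply. At $p=0.85$ the ceiling moves from 4 to 10 pixels. If perturbations are arbitrary real vectors, $K$ in Theorem 4 is unbounded. No bounded number of evaluations then improves on $\Delta_0$, so the original ceiling is optimal among black-box certificates.

**Sparse smoothing.** Suppose zeros are flipped with probability $p_+$ and ones with probability $p_-$, both in $(0,1)$. For $r_a$ insertions and $r_d$ deletions one can take
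$$\Lambda=p^{-r}\Big(\tfrac{p_-^2}{1-p_+}+\tfrac{(1-p_-)^2}{p_+}\Big)^{r_a}\Big(\tfrac{(1-p_+)^2}{p_-}+\tfrac{p_+^2}{1-p_-}\Big)^{r_d}.$$
The number of edits is polynomial if $D=O(\log N)$ or if the flips per row are bounded. At $p=0.81$ the ceiling moves from 3 to 8 nodes. With many flips per row, Theorem 4 takes over. For the dimensions of Cora-ML ($N=2810$, $D=2879$) and 40 arbitrary flips in 4 nodes, $K=\binom{2879}{10}$. A black-box certificate for this fourth node then needs more than $10^{30}$ evaluations.

**Ablation smoothing.** Here $\Lambda=p^{-r}$ and $\psi(t)=\min(t,1)$. Theorem 3 also holds for ablation, and for Gaussian noise on binary data with $\sigma=\sqrt r$. Take $D=1$ and let $f$ additionally require $\tau_i=\tau_j=0$. Noised rows then cause no errors, and the rest of the proof is unchanged.

## 7 Discussion

Theorem 3 is conditional and asymptotic in $r$. For bounded $r$ one can enumerate all attacks in time $n^{O(r)}$. The theorem also leaves room for certifying particular classifiers at larger radii: it excludes a method that succeeds on all highly robust ones. Because the hard classifier ignores $\tau$, exploiting invariance to the indicator does not avoid the barrier.

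The exponent in Theorem 2 grows quickly with $\Lambda$ and $1/\gamma$, so that algorithm is of theoretical interest. Theorem 1 is the better candidate for implementation. We report no experiments.

**Future work.** Our algorithms rely on bounded $\Lambda$, and our hardness proof relies on independent selection of rows. The optimal slack for growing $\Lambda$ or for correlated selection remains open.

## 8 Conclusion

Under a hardness assumption for 3SAT, hierarchical smoothing has no certificate that is both tight and efficient for all classifiers. An efficient certificate can account for the samples with one exposed entity, and in the worst case it must concede those with two or more. This fixes the optimal slack at $\Delta_1$ and the optimal gain in radius at a factor of $2.42$.

## A The closed-form certificate (Proof of Theorem 1)

**Soundness.** Fix an admissible $C$ and $A\subseteq C$ with $|A|\le1$. Let $g(W)$ be the mean of $h_A$ when the rows of $C\setminus A$ are fixed to $w_i|1$ and the other rows are drawn from $\Psi_X$. Then
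$$\mathbb E_{\mu_X}g=\mathbb E[h_A\mid\tau_{i_b}=1\text{ for all }b\in C\setminus A]\le\mathbb Eh_A/p^{|C\setminus A|}.$$
Given that exactly $A$ is exposed, the error probability under $\Psi_{X^C}$ is the mean of $g$ under $\mu_{X^{C\setminus A}}$. Since $C\setminus A$ is admissible, this is at most $\psi(\mathbb Eh_A/p^{|C\setminus A|})$. Summing the probabilities of a correct label over these disjoint patterns gives $L_1\le p^*$.

**Lower bound on $L_1$.** Put $\eta=1-p^*$, so that $\eta_0\le\eta$. By Cauchy–Schwarz and (1), $\psi(t)\le\sqrt{\Lambda t}$. The expression in braces is therefore at least
$$1-\Delta_1-\sqrt{\Lambda\eta_0}-q\sum_{a\in C}\sqrt{\Lambda\eta_a}.\tag{3}$$

Put $\nu_b=p(1+\xi_b)\ge0$ and $\Gamma_a=\prod_{b\in C\setminus\{a\}}(1+\nu_b)/2$. Every subset of $C$ is admissible and so causes error at most $\eta$. Average over a uniformly random subset, and keep only the patterns with one exposed edit. Proposition 1 gives
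$$\eta\ge\frac q2\sum_{a\in C}\mathbb E[h_{\{a\}}\Gamma_a].$$

Next, use the identity $\frac2{1+\nu}=1+\frac{1-\nu}2+\frac{(1-\nu)^2}{2(1+\nu)}$ and the bound $q+q^2\le\rho\le\mathbb E\xi_b^2$. They yield
$$\mathbb E\frac2{1+\nu_b}\le1+\frac{q+q^2+p^2\,\mathbb E\xi_b^2}2\le1+\mathbb E\xi_b^2.$$
So $\mathbb E[1/\Gamma_a]\le\Lambda$ by (2), and Cauchy–Schwarz gives $\eta_a^2\le\Lambda\,\mathbb E[h_{\{a\}}\Gamma_a]$. Hence $q\sum_{a\in C}\eta_a^2\le2\Lambda\eta$. By Hölder's inequality,
$$q\sum_{a\in C}\sqrt{\eta_a}\le(qr)^{3/4}(2\Lambda\eta)^{1/4}\le2^{1/4}\Lambda\eta^{1/4}.$$
Substituting in (3) proves the theorem. Formula (3) also shows that overestimating $\eta_0$ and each $\eta_a$ by at most $\zeta$ weakens the guarantee by at most $(1+\ln\Lambda)\sqrt{\Lambda\zeta}$. ∎

## B Certificates with optimal slack (Proof of Theorem 2)

For consistent $C$ put
$$G(C)=\sum_{A\subseteq C,\ |A|\le k}\rho^{|A|}\,\mathbb E\Big[h_A\prod_{b\in C\setminus A}(1+\xi_b)\Big],\qquad V=\max_{C\text{ admissible}}p^{|C|}G(C).$$
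By Proposition 1, $p^{|C|}G(C)$ is the probability of an error with at most $k$ exposed edits. Therefore
$$0\le G(C)\le(1+\rho)^{|C|},\qquad V\le1-p^*\le V+\Delta_k.\tag{4}$$
It suffices to compute $U$ with $V\le U\le V+\gamma$ and to output $L=1-U-\Delta_k$.

### B.1 A polynomial of constant degree

Choose rationals $\kappa_a$ with $\mathbb E\xi_a^2\le\kappa_a\le\mathbb E\xi_a^2+1/n$. By (2), $\rho\le\kappa_a\le\Lambda$, and the indicator vector $1_C$ of every admissible set lies in
$$\mathcal P=\Big\{z\in\mathbb R^{\mathcal E}:\ z\ge0,\ \ \sum_{a:\,i_a=i}z_a\le1\text{ for all }i,\ \ \sum_a\kappa_az_a\le\Lambda\Big\}.$$

Let $\mathcal H_i\subset L^2(\Psi_X)$ be the span of the $\xi_a$ with $i_a=i$. These spaces are mutually orthogonal. Put $\mathcal H=\bigoplus_i\mathcal H_i$ and $u(z)=\sum_az_a\xi_a$. Take $z\in\mathcal P$ and vectors $Y_a$ in any Hilbert space. Orthogonality across rows and Cauchy–Schwarz within each row give
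$$\Big\|\sum_az_a\,Y_a\otimes\xi_a\Big\|^2\le\sum_a\kappa_az_a\|Y_a\|^2.\tag{5}$$
In particular, $\|u(z)\|^2\le\Lambda$.

For consistent $A$, define $T_{j,A}\in\mathcal H^{\otimes j}$ as follows. If $g_1,\dots,g_j$ lie in $j$ distinct spaces $\mathcal H_i$, then
$$\langle T_{j,A},g_1\otimes\dots\otimes g_j\rangle=\mathbb E[h_A\,g_1\cdots g_j]/j!.$$
If two of them lie in the same $\mathcal H_i$, the value is 0. Products of orthonormal basis vectors from distinct rows are orthonormal in $L^2$, and each occurs in $j!$ orders. Bessel's inequality thus gives $\|T_{j,A}\|^2\le1/j!$.

Write $z^A=\prod_{a\in A}z_a$ and $\xi_S=\prod_{b\in S}\xi_b$. Define $F=\sum_{j\ge0}F_j$ by
$$F_j(z)=\sum_{A\text{ consistent},\,|A|\le k}\rho^{|A|}z^A\,\langle T_{j,A},u(z)^{\otimes j}\rangle=\sum_{A,S}\rho^{|A|}\,\mathbb E[h_A\xi_S]\,z^Az^S.\tag{6}$$
In the last sum, $S$ ranges over consistent sets of size $j$. If $S$ uses a row of $A$, the coefficient vanishes, because $h_A$ does not depend on that row. So every monomial of $F$ involves distinct rows, and $F(1_C)=G(C)$ for consistent $C$.

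On $\mathcal P$ we have $\sum_A\rho^{|A|}z^A\le\exp(\rho\sum_az_a)\le e^\Lambda$. The absolute values of the terms in the first sum of (6) thus add up to at most $b_j=e^\Lambda\Lambda^{j/2}/\sqrt{j!}$. Each term is homogeneous of degree at most $j+k$. With $F_{\le m}=\sum_{j\le m}F_j$, we obtain for $z\in\mathcal P$ and $0<\beta<1$
$$|F(z)-F_{\le m}(z)|\le\sum_{j>m}b_j,\qquad|F((1-\beta)z)-F(z)|\le\beta\sum_{j\ge0}(j+k)b_j.\tag{7}$$
Both series converge, and their terms depend only on $\Lambda$ and $k$.

Finally, put $\omega_a=\kappa_az_a/\Lambda$ and $\omega_0=1-\sum_a\omega_a$. These affine forms are indexed by $\mathcal O=\mathcal E\cup\{0\}$ and sum to 1. Order $\mathcal E$ arbitrarily, and multiply the term for $A$ in (6) by $(\sum_o\omega_o)^{k-|A|}=1$. This gives
$$F_j(z)=\sum_{\mathbf o\in\mathcal O^k}\omega_{o_1}\cdots\omega_{o_k}\,\langle\Theta_{j,\mathbf o},u(z)^{\otimes j}\rangle,\qquad\|\Theta_{j,\mathbf o}\|\le R:=(k+1)\Lambda^k.\tag{8}$$
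Here $\Theta_{j,\mathbf o}$ is the sum of $T_{j,A}\prod_{a\in A}(\rho\Lambda/\kappa_a)$ over those prefixes of $\mathbf o$, including the empty one, that list a consistent set $A$ in increasing order.

### B.2 The linear program

Let $\mathcal Q$ be a polytope given by a list of affine forms required to be nonnegative, including those that define $\mathcal P$. A *pseudo-expectation of degree $d$* is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $d$ such that $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}\pi\ge0$ for every product $\pi$ of at most $d$ listed forms. With $O(n)$ forms, optimizing over pseudo-expectations is a linear program of size $n^{O(d)}$.

We use three facts.

- If $d\ge1$, the mean $\bar z=\tilde{\mathbb E}z$ lies in $\mathcal Q$.
- If $\pi$ is a product of $t$ listed forms and $\tilde{\mathbb E}\pi>0$, then $g\mapsto\tilde{\mathbb E}[\pi g]/\tilde{\mathbb E}\pi$ is a pseudo-expectation of degree $d-t$. We call this *conditioning on $\pi$*.
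- Since $1-z_a$ is a sum of listed forms, $0\le\tilde{\mathbb E}[\pi g]\le\tilde{\mathbb E}\pi$ for every monomial $g$ of degree at most $d-t$. So monomials have values in $[0,1]$, and products with $\tilde{\mathbb E}\pi=0$ can be omitted from the sums below.

**Lemma 1.** *For $T\ge1$, every pseudo-expectation of degree $T+k+m$ satisfies*
$$\tilde{\mathbb E}F_{\le m}\le\max_{\mathcal Q}F_{\le m}+(m+1)R\Lambda^{m/2}\,\frac{\sqrt k+m+(k-1)\sqrt{2\ln(n+1)}}{\sqrt T}.$$

*Proof.* For any pseudo-expectation of sufficient degree, let $M_j=\tilde{\mathbb E}[u^{\otimes j}]$. Let $M_j^a$ be the same moment after conditioning on $z_a$. Then
$$M_{j+1}=\sum_a\bar z_a\,M_j^a\otimes\xi_a,\qquad M_1=u(\bar z).\tag{9}$$
By (5) and induction on $j$, we have $\|M_j\|^2\le\Lambda^j$ for every pseudo-expectation of degree at least $j$.

Draw a sequence $o_1,\dots,o_{T+k-1}$ in $\mathcal O$ with probability $\tilde{\mathbb E}[\prod_l\omega_{o_l}]$. This is an exchangeable probability distribution, and a prefix of length $t$ has probability $\tilde{\mathbb E}[\omega_{o_1}\cdots\omega_{o_t}]$. Let $M_j^{(t)}$ and $\bar z^{(t)}$ be the moments and the mean after conditioning on $\omega_{o_1}\cdots\omega_{o_t}$. Because $\sum_o\omega_o=1$, each $M_j^{(t)}$ with $j\le m$ is a martingale in $t$.

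Now choose $t$ uniformly from $\{0,\dots,T-1\}$, independently of the sequence, and put $\mathbf o=(o_{t+1},\dots,o_{t+k})$. In the rest of this proof, $\mathbb E$ refers to $t$ and the sequence. By (8),
$$\tilde{\mathbb E}F_{\le m}=\sum_{j\le m}\mathbb E\,\langle\Theta_{j,\mathbf o},M_j^{(t+k)}\rangle.\tag{10}$$

*Step 1: a few more draws barely change the moments.* Martingale increments are orthogonal, and $\|M_j^{(t)}\|^2\le\Lambda^j$. Telescoping over $t$ gives
$$\mathbb E\|M_j^{(t+l)}-M_j^{(t)}\|^2\le l\Lambda^j/T\qquad(1\le l\le k).\tag{11}$$

*Step 2: the moments factorize.* Given the first $t$ draws, $o_{t+1}=a$ has probability $\kappa_a\bar z_a^{(t)}/\Lambda$. By (9) and (5), for $j<m$,
$$\|M_{j+1}^{(t)}-M_j^{(t)}\otimes M_1^{(t)}\|^2\le\sum_a\kappa_a\bar z_a^{(t)}\,\|M_j^{(t),a}-M_j^{(t)}\|^2.$$
By (11) with $l=1$, the right side has expectation at most $\Lambda^{j+1}/T$. Using $\|M_1^{(t)}\|\le\sqrt\Lambda$, the triangle inequality and induction give
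$$\mathbb E\|M_j^{(t)}-u(\bar z^{(t)})^{\otimes j}\|\le j\sqrt{\Lambda^j/T}\qquad(j\le m).\tag{12}$$

*Step 3: the exposed edits become independent.* Given the first $t$ draws, each coordinate of $\mathbf o$ has law $\omega(\bar z^{(t)})$. Let $H_t$ be the conditional entropy of $o_{t+1}$ given $o_1,\dots,o_t$. It lies in $[0,\ln(n+1)]$ and is nonincreasing in $t$ by exchangeability. For fixed $t$, the expected relative entropy of the conditional law of $\mathbf o$ from $\omega(\bar z^{(t)})^{\otimes k}$ is
$$\sum_{l=0}^{k-1}(H_t-H_{t+l})\le(k-1)(H_t-H_{t+k-1}).$$
Its average over $t$ is at most $(k-1)^2\ln(n+1)/T$. By Pinsker's and Jensen's inequalities, the expected $\ell_1$ distance between the two laws is at most $(k-1)\sqrt{2\ln(n+1)/T}$.

In (10), first replace $M_j^{(t+k)}$ by $u(\bar z^{(t)})^{\otimes j}$. By (11) and (12), term $j$ changes by at most $R\Lambda^{j/2}(\sqrt k+j)/\sqrt T$. Then replace the conditional law of $\mathbf o$ by the product law. Term $j$ changes by at most $R\Lambda^{j/2}$ times the distance in Step 3. By (8), the resulting sum is $\mathbb EF_{\le m}(\bar z^{(t)})\le\max_{\mathcal Q}F_{\le m}$. ∎

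### B.3 Rounding to an admissible perturbation

Fix an integer $\ell\ge1$. A *guess* first specifies a size $s$ with $\ell<s\le r$. This adds a budget with all costs equal to $1/s$, so there are at most three budgets. For each budget $c$, the guess then specifies a set $J_c$ of $\ell$ edits. Put $\theta_c=\min_{a\in J_c}c_a$. The polytope $\mathcal Q$ of the guess consists of the $z\in\mathcal P$ such that, for every budget,
$$\sum_ac_az_a\le1,\qquad z_a=1\ \text{ if }a\in J_c,\qquad z_a=0\ \text{ if }a\notin J_c\text{ and }c_a>\theta_c.$$
There are at most $rn^{3\ell}$ guesses. Every admissible $C$ with $|C|>\ell$ has $1_C\in\mathcal Q$ for some guess with $s=|C|$: take $J_c$ to be its $\ell$ most expensive edits.

**Lemma 2.** *For every guess, every $z\in\mathcal Q$ and every $0<\beta<1$,*
$$p^sF((1-\beta)z)\le V+\frac{2e^{2\Lambda^2}}{\beta\sqrt\ell}.$$

*Proof.* Independently in each row, select at most one edit, choosing $a$ with probability $(1-\beta)z_a$. Call the resulting set $C'$. The monomials of $F$ involve distinct rows, so $\mathbb EG(C')=F((1-\beta)z)$.

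Fix a budget $c$ and write $\theta=\theta_c$. Let
$$B=\sum_a\min(c_a,\theta)z_a\ge\ell\theta,\qquad Y=\sum_{a\in C'}\min(c_a,\theta).$$
An edit with $c_a>\theta$ and $z_a>0$ lies in $J_c$ and has $z_a=1$. Hence
$$\sum_{a\in C'}c_a\le Y+\sum_{a\in J_c}(c_a-\theta)=Y-B+\sum_ac_az_a\le Y-B+1.$$
So the budget is violated only if $Y>B$, which is impossible when $\theta=0$. Otherwise, $Y$ is a sum of independent variables in $[0,\theta]$, with mean $(1-\beta)B$ and variance at most $\theta B$. Chebyshev's inequality gives $\Pr[Y>B]\le1/(\beta^2\ell)$.

With probability at least $1-3/(\beta^2\ell)$, all budgets hold. Then $C'$ is admissible and $|C'|\le s$, so $p^sG(C')\le p^{|C'|}G(C')\le V$. For the remaining event, (4) gives
$$\mathbb EG(C')^2\le\exp\Big((2\rho+\rho^2)\sum_az_a\Big)\le e^{3\Lambda^2}.$$
By Cauchy–Schwarz, that event contributes at most $\sqrt3\,e^{3\Lambda^2/2}/(\beta\sqrt\ell)$. ∎

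### B.4 The algorithm

Put $\gamma'=\gamma/7$. Choose $m$ and $\beta$ so that both bounds in (7) are at most $\gamma'$. Then choose $\ell$ and $T$ so that the error terms in Lemmas 2 and 1 are at most $\gamma'$. The numbers $m,\beta,\ell$ depend only on $\Lambda,\gamma,k$. The same holds for $T$ if $k=1$, because the logarithmic term in Lemma 1 vanishes. Otherwise $T=O(\log n)$.

1. Estimate the coefficients $\rho^{|A|}\mathbb E[h_A\xi_S]$ for $|A|\le k$ and $|S|\le m$, with total absolute error at most $\gamma'$. Call the resulting polynomial $\hat F$.
2. For every admissible $C$ with $|C|\le\ell$, record $p^{|C|}\hat F(1_C)$.
3. For every guess whose linear program is feasible, record $p^s\max\tilde{\mathbb E}\hat F$, where the maximum is over pseudo-expectations of degree $T+k+m$.
4. Let $\hat U$ be the largest recorded value, and return $U=\hat U+2\gamma'$.

Step 1 involves at most $(n+1)^{k+m}$ coefficients. Each is the mean of a variable that costs one evaluation of $f$ and has second moment at most $\Lambda^{2k+m}$. Medians of means therefore achieve the required accuracy with probability $1-\alpha$ from $n^{O(1)}\log(1/\alpha)$ evaluations. Assume that they do. Since monomials have values in $[0,1]$, replacing $\hat F$ by $F_{\le m}$ changes each recorded value by at most $\gamma'$.

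Let $C$ attain $V$. Either $C$ is treated in step 2, or evaluation at $1_C$ is a feasible pseudo-expectation in step 3 with $s=|C|$. Estimation and truncation each cost at most $\gamma'$, so $\hat U\ge V-2\gamma'$.

Conversely, each value in step 2 is at most $V+2\gamma'$. Each value in step 3 is at most $V+5\gamma'$: we lose $\gamma'$ for estimation, for Lemma 1, for each of the two bounds in (7), and for Lemma 2.

Thus $V\le U\le V+\gamma$. The running time is $n^{O(T+k+m+\ell)}$, up to the polynomial factor in the statement. Together with (4), this proves Theorem 2. ∎
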